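# Near-optimal constrained linear MPC with logarithmically many decision variables using a well-damped finite tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many decision variables model predictive control (MPC) needs for linear systems with convex constraints, a quadratic cost and a given linear tail controller. The answer depends on the settling time $\tau$ of that controller and on a gain $S$, which reflects its damping and its scaling relative to the cost and the constraints. We combine a finite-tail cost with piecewise polynomial inputs on a moving dyadic grid. For $\delta\in(0,1]$, the scheme stabilizes every state $x$ for which $(1+\delta)x$ is viable, at a cost no larger than the infinite-horizon optimal cost of $(1+\delta)x$. It uses $O\big(\frac S\delta\log\frac{2S}\delta\,\log(2+\frac\tau S)\big)$ decision variables per input. For a small fixed $\delta$ and $1\ll S\ll\tau$, this count is worst-case optimal up to a factor $\log S$ among state-independent linear parametrizations that are common to all inputs and leave the first move free. Ordinary finite-tail cost MPC needs order $\tau$ variables on the same plants. The constants are large, and an example shows that the result does not extend to general nonlinear systems.

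## 1. Introduction

A predictive controller has to react on the fastest time scale of a plant and look ahead over the slowest one. With one decision per sampling instant, the size of the optimization problem grows with the ratio of these scales. A finite-tail cost (Magni et al., 2001) extends the prediction by simulating a known feedback, which adds no decision variables.

Köhler and Allgöwer (2021) showed that a long tail yields local stability with a short prediction horizon. They also noted that, in this formulation, a large region of attraction and near-optimal performance still require a long prediction horizon. We show that for linear systems with a well-damped tail, this long horizon requires only logarithmically many decision variables.

### Related work

The analysis of finite-tail costs was refined by Köhler et al. (2023). Weighted tails are used by Köhler (2026) and Perez et al. (2026). These works keep one decision per step of the prediction horizon.

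Move blocking reduces the number of decisions. Cagienard et al. (2007) introduced moving blocks, which keep the shifted solution feasible, and we use this idea. Gondhalekar and Imura (2010) and Shekhar and Manzie (2015) study feasibility and the choice of blocks. Muehlebach and D'Andrea (2016) use shift-invariant basis functions. Grids that coarsen along the horizon are used by Grüne et al. (2019) and Shin and Zavala (2023). They are motivated by the exponential decay of sensitivities, whose rate deteriorates as the plant becomes slower. We are not aware of an earlier guarantee of a nearly maximal region of attraction and near-optimal cost with a number of variables logarithmic in the settling time.

Several of our tools come from other fields. Piecewise polynomials on geometric grids are standard for parabolic equations (Schötzau and Schwab, 2000). Averaging a feasible solution before rounding it to a coarse time grid appears in the work of Fleischer and Skutella (2007) on network flows. Our smoothing step is a commutator estimate in the spirit of Friedrichs (1944), and our lower bound counts dimensions in the manner of Landau (1967). Boccia et al. (2014) used convexity to stabilize scaled copies of the viability kernel.

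### Contribution

The main step is an approximation result for linear systems with convex constraints (Proposition 5). After a truncation, any admissible trajectory can be averaged over small *dilations of time*. Convexity preserves the constraints and the cost, and the average is smooth on a logarithmic time axis. The average violates the dynamics, but the defect is the time difference of a small signal. Its effect is therefore governed by the damping of the tail controller, however slow that controller is. No regularity of optimal solutions, active sets or multipliers is needed.

Theorem 6 and Corollary 7 turn this into the closed-loop guarantee stated in the abstract. Unstable plants and hard state constraints are allowed. For polyhedral constraints and a diagonalizable tail with poles in $[0,1)$, the number of constraints can be made logarithmic as well (Corollary 8). Theorem 9 gives the lower bounds, which hold for a given tail controller and the class of parametrizations specified there.

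### Notation

The non-negative integers are denoted by $\mathbb I_{\ge0}$. We write $\|x\|_Q^2=x^\top Qx$ and $\log_2^+a=\max\{0,\log_2a\}$. The gauge of a convex set $D$ with $0\in\operatorname{int}D$ is $z\mapsto\inf\{c>0: z\in cD\}$. It is a seminorm if $D=-D$.

## 2. Finite-tail cost MPC on a dyadic grid

We introduce the problem (Sec. 2.1), the conditions on the tail controller (Sec. 2.2) and the MPC scheme (Sec. 2.3).

### 2.1 Setup

Consider
$$x(t+1)=Ax(t)+Bu(t),\qquad z(t):=(x(t),u(t))\in\mathbb Z\subseteq\mathbb R^n\times\mathbb R^m,$$
where $\mathbb Z$ is closed and convex and $0\in\operatorname{int}\mathbb Z$. The stage cost is $\ell(x,u)=\|z\|^2:=\|x\|_Q^2+\|u\|_R^2$ with $Q,R\succ0$.

A *trajectory* is a sequence $z=(z_k)_{k\ge0}$ that satisfies the dynamics. It is *admissible* if $z_k\in\mathbb Z$ for all $k$, and its cost is $\|z\|_2^2:=\sum_k\|z_k\|^2$. A state $x$ is *viable* if an admissible trajectory starts at $x$. The infimum of the costs of these trajectories is $V_\infty(x)\in[0,\infty]$. No controller can satisfy the constraints from a state that is not viable.

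Let $\mathbb X$ be the projection of $\mathbb Z$ onto the state space. Let $\|\cdot\|_{\mathbb X}$ and $\|\cdot\|_{\mathbb Z}$ be the gauges of $\operatorname{conv}(\mathbb X\cup-\mathbb X)$ and $\mathbb Z\cap-\mathbb Z$. Then $\|x\|_{\mathbb X}\le1$ on $\mathbb X$, and for $\eta>0$ convexity gives
$$z\in\mathbb Z,\quad\|w\|_{\mathbb Z}\le\eta\quad\Longrightarrow\quad z+w\in(1+\eta)\mathbb Z.\tag{1}$$

### 2.2 Stabilizing feedback

The tail controller is $\kappa(x)=Kx$. Put $A_K=A+BK$, $\Phi_kx=(A_K^kx,KA_K^kx)$ for $k\ge0$, and $\Phi_{-1}=0$.

**Assumption 1** (Decay). There are $C\ge1$ and $\rho\in[0,1)$ such that, for all $x$ and $k\ge 0$,
$$\|\Phi_kx\|^2\le C\rho^k\|x\|_Q^2,\qquad\|\Phi_kx\|_{\mathbb Z}^2\le C\rho^k\|x\|_{\mathbb X}^2.$$

We call $\tau:=\sqrt C/(1-\sqrt\rho)$ the settling time. The increments of the free response define the operator
$$(Hy)_k:=\sum_{j=0}^k(\Phi_{k-j}-\Phi_{k-j-1})y_j.$$

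**Assumption 2** (Damping). There is $S\ge1$ such that $\|z\|_{\mathbb Z}\le S$ on $\mathbb Z$ and, for all sequences $y$,
$$\|Hy\|_2^2\le S^2\sum_k\|y_k\|_Q^2,\qquad\sup_k\|(Hy)_k\|_{\mathbb Z}\le S\sup_k\|y_k\|_{\mathbb X}.$$

The first condition limits the asymmetry of $\mathbb Z$. The second is an $H_\infty$ bound, a resolvent condition of the type introduced by Ritt (1953). The third is its peak-to-peak counterpart.

If $\mathbb Z$ is compact, every stabilizing $K$ satisfies both assumptions with some constants. The same holds if $A$ is Schur, $K=0$ and $\mathbb Z=\mathbb R^n\times\mathbb U$ with $\mathbb U$ compact.

Slow poles do not by themselves make $S$ large. Suppose that $A_K=\sum_i\lambda_i\Pi_i$ is diagonalizable, with spectral projections $\Pi_i$, and let $\zeta=\min_i(1-|\lambda_i|)/|1-\lambda_i|$. Mode $i$ enters $H$ through a scalar filter of $\ell^1$ norm $1+|1-\lambda_i|/(1-|\lambda_i|)$. Hence both gains of $H$ are at most
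$$(1+1/\zeta)\sum_i\big(\|\operatorname{Re}\Phi_0\Pi_i\|+\|\operatorname{Im}\Phi_0\Pi_i\|\big),\tag{2}$$
where the matrix norm is the larger of the two induced norms. Poles in $[0,1)$ give $\zeta=1$. For sampled continuous-time poles, $\zeta$ is at least the smallest damping ratio, whatever the sampling time. The sum in (2) measures the conditioning of the eigenvectors and the size of $K$.

### 2.3 MPC formulation

The parameters are an even horizon $N\ge2$, a tail length $M$ with $C\rho^M<1$, and integers $p,r\ge1$. The terminal cost is the weighted finite-tail cost
$$V_{\mathrm f}(x)=\omega\sum_{k=0}^{M-1}\|\Phi_kx\|^2,\qquad\omega:=\frac1{1-C\rho^M}.$$

Let $L(k)$ be the largest power of two not exceeding $\max\{1,k/(2p)\}$. The grid and the horizon at time $t$ are
$$\mathcal G_t=\{k\in\mathbb I_{\ge0}: L(k)\text{ divides }t+k\},\qquad N_t=\max(\mathcal G_t\cap[0,N]).$$
A *block* is an interval $[a,b)$ between consecutive grid points with $b\le N_t$. Let $\mathcal V_t$ be the space of scalar sequences that are polynomials of degree less than $r$ on each block and vanish for $k\ge N_t$. The case $r=1$ is move blocking.

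The *offset* of a trajectory is $v_k=u_k-Kx_k$. At time $t$ and state $x$ we solve
$$\begin{aligned}V_t(x):=\min_{v\in\mathcal V_t^m}\ &\sum_{k=0}^{N_t-1}\ell(x_k,u_k)+V_{\mathrm f}(x_{N_t})\\ \text{s.t. }\ &x_0=x,\quad u_k=Kx_k+v_k,\quad x_{k+1}=Ax_k+Bu_k,\\ &(x_k,u_k)\in\mathbb Z,\quad 0\le k<N_t+M,\end{aligned}\tag{3}$$
and apply the first input. If (3) is feasible, it has a unique minimizer, because its cost is strongly convex. The number of decision variables per input is $d:=\max_t\dim\mathcal V_t$. For $N<4p$ all blocks have length one, and (3) is the formulation of Köhler and Allgöwer (2021) up to the weight $\omega$.

## 3. Theoretical analysis

Proposition 3 collects the properties of the grid. Propositions 4 and 5 convert an arbitrary admissible trajectory into a candidate for (3). Theorem 6 treats the closed loop, and Theorem 9 gives the lower bounds.

**Proposition 3.** For every $t$:

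1. Consecutive grid points $a<b$ satisfy $b-a\le\max\{1,a/p\}$, and $N_t\ge Np/(p+1)$.
2. $\dim\mathcal V_t\le2rp\,\big(3+\log_2^+\frac N{4p}\big)$.
3. $N_{t+1}\ge N_t-1$, and $v\in\mathcal V_t$ implies $(v_{k+1})_{k\ge0}\in\mathcal V_{t+1}$.

*Proof.* Note that $L(k)$ divides $L(k')$ for $k\le k'$, and that $0,1\in\mathcal G_t$.

For $a\ge1$ we have $L(2a)\le\max\{1,a/p\}\le a$. Some $k\in(a,a+L(2a)]$ has $t+k$ divisible by $L(2a)$, and this $k\le2a$ is a grid point. The grid point following $N_t$ exceeds $N$, so $N+1\le N_t+1+N_t/p$. This proves the first claim.

There are $4p$ grid points in $[0,4p)$, and $2p$ in each interval $[2^{j+1}p,2^{j+2}p)$ with $j\ge1$. This proves the second claim.

If $k\in\mathcal G_t$ and $k\ge1$, then $k-1\in\mathcal G_{t+1}$. Thus the grid is only refined in absolute time, which proves the third claim. $\square$

We speak of the *input-constrained case* if $r=1$, $K=0$ and $\mathbb Z=\mathbb R^n\times\mathbb U$.

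**Proposition 4** (Truncation). Let Assumption 1 hold and put $\eta=2\tau/N$. For every admissible trajectory $z$ there is a trajectory $z'$ with the same initial state such that
$$v'_k=0\ \text{ for }k\ge N/2,\qquad z'_k\in(1+\eta)\mathbb Z\ \text{ for all }k,\qquad\|z'\|_2\le(1+\eta)\|z\|_2.$$
In the input-constrained case, $z'$ is admissible.

*Proof.* Let $\theta_k=\max\{0,1-2k/N\}$ and $v'_k=\theta_kv_k$. The error $e_k=x'_k-\theta_kx_k$ satisfies $e_0=0$ and $e_{k+1}=A_Ke_k+(\theta_k-\theta_{k+1})x_{k+1}$. Hence
$$z'_k=\theta_kz_k+\sum_{j=1}^k(\theta_{j-1}-\theta_j)\Phi_{k-j}x_j.$$
Here $\theta_kz_k\in\mathbb Z$, $0\le\theta_{j-1}-\theta_j\le2/N$ and $\sum_k\sqrt{C\rho^k}=\tau$. The bounds follow from (1) and Young's convolution inequality. If $K=0$, the sum has no input component, which gives the last claim. $\square$

**Proposition 5** (Averaging over time dilations). Let Assumption 2 hold and suppose that
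$$\epsilon:=(10/p)^{r/(r+1)}\le1/10.\tag{4}$$
Let $z$ be an admissible trajectory whose offset vanishes for $k\ge N/2$. For every $t$ there is a trajectory $\hat z$ with the same initial state such that
$$\hat v\in\mathcal V_t^m,\qquad\hat z_k\in(1+5S\epsilon)\mathbb Z\ \text{ for all }k,\qquad\|\hat z\|_2\le(1+5S\epsilon)\|z\|_2.$$
In the input-constrained case, $\hat z$ is admissible.

*Proof.* Condition (4) gives $10/(\epsilon p)=\epsilon^{1/r}$ and $p\ge100$. Part I constructs the average, Part II makes it piecewise polynomial, and Part III restores the dynamics.

In Parts I and II, $|\cdot|$ is an arbitrary seminorm, $q\in\{2,\infty\}$, and $|\cdot|_q$ is the associated $\ell^q$ or $L^q(0,\infty)$ seminorm.

**Part I.** Take the convolution of $r+1$ uniform densities and one smooth even density, all supported on $[-\frac\epsilon{r+2},\frac\epsilon{r+2}]$, and translate it by $1$. The result is a smooth probability density $\varphi$ supported in $[1-\epsilon,1+\epsilon]$. It has mean $1$ and satisfies
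$$\|\varphi^{(j)}\|_{L^1}\le\big((r+2)/\epsilon\big)^j,\qquad j\le r+1.$$
Let $\mathbb E$ denote the expectation over a dilation factor $\nu$ with this density.

Extend $z$ to real times by $z(s)=z_{\lfloor s\rfloor}$, so that $x(s+1)=Ax(s)+Bu(s)$ for all $s\ge0$. Put $\mu(s)=\int_s^{s+1}x$, which satisfies $|\mu|_q\le|x|_q$, and define
$$F(s)=\mathbb E\int_0^{\nu s}z,\qquad\xi(s)=\mathbb E\,\mu(\nu s),\qquad\tilde z_k=F(k+1)-F(k).$$
Integrating the dynamics gives
$$\xi(s)=x_0+\begin{bmatrix}A-I&B\end{bmatrix}F(s).\tag{5}$$

Since $\mathbb E\nu=1$, the vector $\tilde z_k=\mathbb E\int_{\nu k}^{\nu(k+1)}z$ is a convex combination of finitely many $z_j$. For each $\nu$, the integration intervals tile $[0,\infty)$. Convexity and Jensen's inequality therefore yield
$$\tilde z_k\in\mathbb Z,\qquad\|\tilde z\|_2\le\|z\|_2.\tag{6}$$

Next, $\tilde x_k-\xi(k)=\mathbb E\int_{\nu k+1}^{\nu k+\nu}x$, with an oriented integral. For fixed $\nu$, these intervals have length at most $\epsilon$ and repeat with period $\nu\ge0.9$. They thus meet each unit interval in total length at most $2\epsilon$. Using the Cauchy–Schwarz inequality when $q=2$, we obtain
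$$\big|(\tilde x_k-\xi(k))_k\big|_q\le2\epsilon|x|_q.\tag{7}$$

It remains to bound derivatives. Let $g$ be locally bounded, let $\psi$ be smooth with support in $[1-\epsilon,1+\epsilon]$, and put $G(s)=\int g(\nu s)\psi(\nu)\,d\nu$. Then $G$ is smooth for $s>0$, and
$$s^jG^{(j)}(s)=(-1)^j\int g(\nu s)\,(\nu^j\psi)^{(j)}(\nu)\,d\nu.$$
For smooth $g$ this is integration by parts, and the general case follows by approximation.

Apply this identity to $F'$, with $g=z$, $\psi=\nu\varphi$ and $j=r$, and to $\xi$, with $g=\mu$, $\psi=\varphi$ and $j=r+1$. In both cases the kernel is $(\nu^{r+1}\varphi)^{(j)}$. Leibniz' rule bounds its $L^1$ norm by
$$1.1^{r+1}\Big(r+1+\frac{r+2}\epsilon\Big)^j\le1.1^{2j+1}\Big(\frac{j+2}\epsilon\Big)^j.$$
A dilation by $\nu\ge0.9$ increases $|\cdot|_q$ by a factor of at most $1.1$. Moreover, $(j+2)^j\le\frac126^j(j-1)!$ by induction. Minkowski's inequality now gives
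$$\big|s^rF^{(r+1)}\big|_q\le\frac{(r-1)!}2\Big(\frac{10}\epsilon\Big)^r|z|_q,\qquad\big|s^{r+1}\xi^{(r+1)}\big|_q\le\frac{r!}2\Big(\frac{10}\epsilon\Big)^{r+1}|x|_q.\tag{8}$$

**Part II.** Extend the partition into blocks by unit blocks beyond $N_t$. For $G\in\{F,\xi\}$, define a continuous piecewise polynomial $\bar G$ as follows.

- On a unit block, interpolate $G$ linearly.
- On a block $[a,b]$ of length $l\ge2$, take the Taylor polynomial of degree $r$ at $a$. Add the multiple of $s-a$ that makes $\bar G(b)=G(b)$.

In the second case, the integral form of the remainder gives, on $[a,b]$,
$$|G-\bar G|\le\frac{2l^r}{r!}\int_a^b|G^{(r+1)}|,\qquad|G'-\bar G'|\le\frac{2l^{r-1}}{(r-1)!}\int_a^b|G^{(r+1)}|.$$

Put $z^\circ_k=\bar F(k+1)-\bar F(k)$. On unit blocks, $z_k^\circ=\tilde z_k$ and $\bar\xi(k)=\xi(k)$. On the other blocks, $l\le a/p$ by Proposition 3, so for $k\in[a,b)$,
$$|z^\circ_k-\tilde z_k|\le\frac{2}{(r-1)!\,p^r}\cdot\frac1l\int_a^b|s^rF^{(r+1)}|,\qquad|\xi(k)-\bar\xi(k)|\le\frac2{r!\,p^{r+1}}\cdot\frac1l\int_a^b|s^{r+1}\xi^{(r+1)}|.$$
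Replacing a function by its block means does not increase its $L^q$ norm. With (8) and $10/(\epsilon p)=\epsilon^{1/r}$, this yields
$$|z^\circ-\tilde z|_q\le\epsilon|z|_q,\qquad\big|(\xi(k)-\bar\xi(k))_k\big|_q\le\epsilon|x|_q.\tag{9}$$
The first bound also applies to seminorms that depend only on the state. Hence, by (7) and (9), the sequence $y_k:=x^\circ_k-\bar\xi(k)$ satisfies
$$|y|_q\le4\epsilon|x|_q.\tag{10}$$

Define $\hat v=u^\circ-Kx^\circ$. It is a polynomial of degree less than $r$ on each block. For $s\ge5N/9$ we have $\nu s\ge N/2$, so $[-K\ \ I]F(s)$ is constant there. Thus $\hat v$ vanishes on every block with $a\ge5N/9$. Since $N_t\ge0.99N$, we obtain $\hat v\in\mathcal V_t^m$.

**Part III.** The map $G\mapsto\bar G$ is linear and preserves constants, so (5) also holds for $\bar\xi$ and $\bar F$. Taking differences gives
$$x^\circ_{k+1}=A_Kx_k^\circ+B\hat v_k+y_{k+1}-y_k,\qquad x^\circ_0=x_0+y_0.$$
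Let $\hat z$ be the trajectory from $x_0$ with offset $\hat v$, and set $y_{-1}=0$. Then
$$x_k^\circ-\hat x_k=\sum_{j=0}^kA_K^{k-j}(y_j-y_{j-1}),\qquad\text{and hence}\qquad\hat z=z^\circ-Hy.\tag{11}$$
Assumption 2, (9) and (10) give
$$\|\hat z_k-\tilde z_k\|_{\mathbb Z}\le S\epsilon+4S\epsilon,\qquad\|\hat z-\tilde z\|_2\le(\epsilon+4S\epsilon)\|z\|_2.$$
Together with (1) and (6), this proves the stated bounds.

If $r=1$, then $\bar F$ is the linear interpolant of $F$. So $z^\circ$ is the block mean of $\tilde z$ and lies in $\mathbb Z$. If also $K=0$, then $Hy$ has no input component. This proves the last claim. $\square$

**Theorem 6.** Let Assumptions 1–2 hold, and start the closed loop at any time $t_0$ in a state $x_0$.

(a) For any $p,r\ge1$, if (3) is feasible at time $t_0$, then it remains feasible, the constraints are satisfied and the state converges exponentially to the origin. The origin is asymptotically stable.

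(b) Let (4) hold, and let $\delta$ satisfy
$$1+\delta\ge\sqrt\omega\,(1+2\tau/N)(1+5S\epsilon).\tag{12}$$
If $(1+\delta)x_0$ is viable, then (3) is feasible at time $t_0$ and
$$\sum_{t=t_0}^\infty\ell(x(t),u(t))\le V_{t_0}(x_0)\le V_\infty\big((1+\delta)x_0\big).\tag{13}$$
In the input-constrained case, the closed-loop cost is at most $(1+\delta)^2V_\infty(x_0)$ for every $x_0\in\mathbb R^n$.

*Proof.* Part I proves a decrease of the value function, Part II deduces (a), and Part III proves (b).

**Part I.** Continue the optimal trajectory at time $t$ forever with zero offset. Since $x_{N_t}\in\mathbb X$, Assumption 1 gives $\|\Phi_kx_{N_t}\|_{\mathbb Z}^2\le C\rho^M<1$ for $k\ge M$. The continued trajectory is therefore admissible. By Proposition 3, its shift is feasible at time $t+1$.

The bound $\|\Phi_Mx\|^2\le C\rho^M\|\Phi_0x\|^2$ and the choice of $\omega$ give
$$V_{\mathrm f}(A_Kx)\le V_{\mathrm f}(x)-\ell(x,Kx).$$
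Applying this inequality $N_{t+1}-N_t+1\ge0$ times to the shifted trajectory yields
$$V_{t+1}(x(t+1))\le V_t(x(t))-\ell(x(t),u(t)).\tag{14}$$

**Part II.** Since $0\in\operatorname{int}\mathbb Z$, there is $c_0>0$ such that the zero offset is feasible whenever $\|x\|_Q^2\le c_0$. For these states, $V_t(x)\le\omega\gamma\|x\|_Q^2$ with $\gamma:=C/(1-\rho)$. By (14) and a case distinction, the closed loop satisfies
$$\|x(t)\|_Q^2\le V_t(x(t))\le\bar\gamma\|x(t)\|_Q^2,\qquad\bar\gamma:=\max\{\omega\gamma,V_{t_0}(x_0)/c_0\}.$$
Hence $V_t(x(t))$ contracts by the factor $1-1/\bar\gamma$ at each step. This proves (a). Summing (14) gives the first inequality in (13).

**Part III.** Let $z$ be any admissible trajectory from $(1+\delta)x_0$. Apply Proposition 4 and divide the result by $1+2\tau/N$. Then apply Proposition 5 and divide by $1+5S\epsilon$. Each step produces an admissible trajectory of cost at most $\|z\|_2^2$.

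By (12), a further division by a factor of at least $\sqrt\omega$ makes the trajectory start at $x_0$. The result is admissible, has its offset in $\mathcal V_{t_0}^m$, and costs at most $\|z\|_2^2/\omega$. It is therefore feasible for (3), with objective value at most $\|z\|_2^2$. Taking the infimum over $z$ proves (13).

In the input-constrained case every state is viable. Start from $x_0$ and omit all divisions. $\square$

**Corollary 7** (Number of decision variables). Let Assumptions 1–2 hold and let $\delta\in(0,1]$. Choose $N=2\lceil4\tau/\delta\rceil$ and $M$ with $C\rho^M\le\delta/4$. Then Theorem 6(b) applies with
$$r=\Big\lceil\log_2\frac{20S}\delta\Big\rceil,\quad p=\Big\lceil\frac{400S}\delta\Big\rceil,\qquad\text{for which}\qquad d=O\Big(\frac S\delta\,\log\frac{2S}\delta\,\log\Big(2+\frac\tau S\Big)\Big).$$
It also applies with $r=1$ and $p=\lceil4000S^2/\delta^2\rceil$, for which $d=O\big(S^2\delta^{-2}\log(2+\tau/S)\big)$. The implied constants are absolute.

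*Proof.* Both choices give $\epsilon\le\delta/(20S)$. Each of the three factors in (12) is then at most $1+\delta/4$, and $(1+\delta/4)^3\le1+\delta$. The counts follow from Proposition 3, since $N/(4p)\le\tau/S$. $\square$

Problem (3) still imposes a constraint at every time step. For real poles this can be avoided.

**Corollary 8** (Total problem size). Let Assumptions 1–2 hold with $r=1$ and $\mathbb Z=\{z:c_j^\top z\le1,\ j=1,\dots,n_c\}$. Let $A_K=\sum_i\lambda_i\Pi_i$ be diagonalizable with $\lambda_i\in[0,1)$. Let $S$ be at least the quantity (2), and let $N\ge\max\{8,4\tau\ln S\}$. Theorem 6 remains valid if the constraints $(x_k,u_k)\in\mathbb Z$ in (3) are replaced by
$$c_j^\top(0,v_a)+\sum_i\max_{k\in\{a,b-1\}}c_j^\top\Phi_0\Pi_ix_k\le1,\qquad\sum_i\max\{0,c_j^\top\Phi_0\Pi_ix_{N_t}\}\le1\tag{15}$$
for all $j$ and all blocks $[a,b)$. The resulting problem is a quadratic program with $O(d(m+nn_c))$ variables and constraints.

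*Proof.* While the offset is constant, each $\Pi_ix_k$ moves monotonically along a line. The maxima in (15) thus equal the suprema over the whole block and over $k\ge N_t$, respectively. Consequently, (15) implies the original constraints and is inherited by subintervals. It also holds for the zero offset near the origin. So Parts I and II of the proof of Theorem 6 apply unchanged.

It remains to check the candidate of Part III. Use (11), where $z^\circ\in\mathbb Z$ is constant on each block. By (10) and (2),
$$\sum_i\sup_k\|\Phi_0\Pi_i(x_k^\circ-\hat x_k)\|_{\mathbb Z}\le4S\epsilon.$$
Since $|c_j^\top w|\le\|w\|_{\mathbb Z}$, the block constraints hold after the division by $1+5S\epsilon$.

The offset of the candidate vanishes from the first grid point $N'\ge5N/9$ on. Proposition 3 gives $N'\le0.57N+1$, and hence $N_t-N'\ge N/4$. The state at $N'$ lies in $\mathbb X$, and $\lambda_i\le\sqrt\rho\le e^{-1/\tau}$. The last sum in (15) is therefore at most $Se^{-N/(4\tau)}\le1$.

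Finally, the cost of a block is quadratic in $(x_a,v_a)$, and $x_{b-1}$ and $x_b$ are linear in it. The matrices depend only on the block length and can be precomputed. Each maximum in (15) needs one auxiliary variable. $\square$

We now turn to lower bounds. Consider unconstrained plants with $Q=I$, $R=I$ and the given tail controller $K=0$. A *scheme of dimension $d$* minimizes at time $t$
$$\sum_{k\ge0}\big(w_t(k)\|x_k\|_Q^2+\|u_k\|_R^2\big)$$
and applies the first input. Every input component ranges over a subspace $\mathcal W_t\subset\ell^2$ of dimension at most $d$ that contains the unit impulse at $k=0$. The subspaces and the weights $w_t(k)\in[0,2]$ may depend on the plant and on $t$, but not on the state. This class contains (3) with $\omega\le2$. It also contains ordinary finite-tail cost MPC with any $M$, for which $\mathcal W_t$ consists of the sequences supported in $[0,N)$.

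**Theorem 9.** There is an absolute constant $c>0$ with the following property. Let $28\le S\le\frac1{4(1-\rho)}$. There is an unconstrained plant satisfying Assumptions 1–2 with $K=0$, $C=1$ and these values of $\rho$ and $S$, for which the following holds. If a scheme of dimension $d$ has closed-loop cost at most $(1+10^{-5})V_\infty(x_0)$ for all initial states and initial times, then
$$d\ge c\,S\log\frac1{S(1-\rho)}.$$
If the scheme is ordinary finite-tail cost MPC, then $N\ge c/(1-\rho)$.

For $C=1$ we have $1\le(1-\rho)\tau\le2$. Thus, at this fixed accuracy, the bound on $d$ matches Corollary 7 up to a factor of order $\log S$.

*Proof.* Part I constructs the plant from independent modes. Part II shows that each mode's feedback gain must be nearly optimal. Part III shows that $\mathcal W_t$ must then capture a waveform associated with each pole. Part IV shows that these waveforms are nearly orthogonal.

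**Part I.** Let $s=\lfloor S/28\rfloor$ and $J=\lfloor\log_4\frac1{s(1-\rho)}\rfloor-2$. Then $J\ge\frac12\log_4\frac1{S(1-\rho)}>0$. Define $sJ$ poles by
$$\lambda=\sqrt{1-1/T}\,e^{\mathrm i\theta},\qquad T=4^{j+2}s\ \ (1\le j\le J),\qquad\theta=2\pi l/T\ \ (s\le l<2s),$$
with integers $j,l$. For each pole and each $\beta\in\{1,\frac12\}$, the plant contains an independent mode
$$x^+=\lambda x+bu,\qquad b=\beta/T,\qquad x,u\in\mathbb C\cong\mathbb R^2.$$
We have $|\lambda|^2\le\rho$ and $1-|\lambda|\ge1/(2T)$. Therefore $1+|1-\lambda|/(1-|\lambda|)\le2+8\pi s\le S$, and both assumptions hold. The optimization decouples, so on each mode the scheme is a feedback $u=-g_{t,\beta}x$.

**Part II.** The optimal cost of a mode is $P_\beta|x|^2$, where $P_\beta=1+|\lambda|^2P_\beta/(1+b^2P_\beta)$ and $P_\beta\le T$. The optimal gain is $g^*_\beta=b(P_\beta-1)/\bar\lambda$.

The ratio $y=P_\beta/T$ is the positive root of $\beta^2y^2+(1-\beta^2/T)y=1$. Since $T\ge64$, this root is below $0.63$ for $\beta=1$ and above $0.82$ for $\beta=\frac12$. Hence
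$$|g_1^*-2g^*_{1/2}|\ge0.19.\tag{16}$$

Start one mode at $x(t_0)=1$ and all others at zero. Completing the square shows that the excess cost is
$$(1+b^2P_\beta)\sum_{t\ge t_0}|g_{t,\beta}-g_\beta^*|^2|x(t)|^2\le10^{-5}T.$$
The total cost is at most $2T$. For $k\le T/16$, the Cauchy–Schwarz inequality therefore gives
$$|x(t_0+k)|\ge1-k/T-b\sqrt{2kT}\ge\tfrac12.$$
So the mean of $|g_{t,\beta}-g^*_\beta|$ over any $\lfloor T/16\rfloor+1$ consecutive times is at most $8\sqrt{10^{-5}}<0.026$.

**Part III.** Fix $t$ and a mode, and take the current state equal to $1$. Define $f_k=\lambda^k$, $(Gu)_k=\sum_{j<k}\lambda^{k-1-j}u_j$ and $W=\operatorname{diag}(w_t)$. Let $\mathcal P_t$ be the orthogonal projection onto the complexification of $\mathcal W_t$, and put $\psi_{\lambda,t}=T^{-3/2}G^*Wf$.

The optimal input satisfies $u=-b\mathcal P_tG^*W(f+bGu)$. Since $G^*WG\succeq0$, this implies $\|u\|_2\le bT^{3/2}\|\mathcal P_t\psi_{\lambda,t}\|_2$. The projection preserves the entry at $k=0$, because $\mathcal W_t$ contains the impulse. Thus
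$$g_{t,\beta}=b(G^*Wf)_0+b^2(G^*WGu)_0.$$

The first term is linear in $\beta$. The operator $G$ has norm at most $2T$, and its impulse response has norm $\sqrt T$. So the second term has modulus at most $4\beta^3\|\mathcal P_t\psi_{\lambda,t}\|_2$. It follows that
$$|g_{t,1}-2g_{t,1/2}|\le5\|\mathcal P_t\psi_{\lambda,t}\|_2.$$
Combine this with (16) and Part II. Since $(0.19-3\cdot0.026)/5>0.02$, every pole satisfies
$$\liminf_{t'\to\infty}\frac1{t'}\sum_{t<t'}\|\mathcal P_t\psi_{\lambda,t}\|_2^2\ge4\cdot10^{-4}.\tag{17}$$

**Part IV.** Explicitly, $\psi_{\lambda,t}(k)=e^{\mathrm i(k+1)\theta}a_T(k)$, where
$$a_T(k)=T^{-3/2}|\lambda|^{k+1}\sigma(k),\qquad\sigma(k)=\sum_{j\ge0}w_t(k+1+j)(1-1/T)^j.$$
We have $0\le\sigma\le2T$ and $|\sigma(k+1)-\sigma(k)|\le2$. Hence $0\le a_T(k)\le2T^{-1/2}e^{-k/(2T)}$, and $a_T$ has total variation at most $6T^{-1/2}$.

Partition the Gram matrix of the $\psi_{\lambda,t}$ into $s\times s$ submatrices according to $T$. For equal $T$, the exponentials are orthogonal on every $T$ consecutive integers. A diagonal submatrix thus has norm at most $4\sum_{j\ge0}e^{-j}<7$.

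For $T'=4^iT$ with $i\ge1$, the frequencies satisfy $\pi s/T\le\theta-\theta'\le\pi$. The partial sums of $e^{\mathrm ik(\theta-\theta')}$ are then bounded by $T/s$. The product $a_Ta_{T'}$ tends to zero and has total variation at most $24/\sqrt{TT'}$. Summation by parts bounds each entry by $24\cdot2^{-i}/s$, and hence the norm of the submatrix by $24\cdot2^{-i}$.

The Gram matrix therefore has norm at most $7+2\cdot24=55$. Summing over an orthonormal basis of $\mathcal W_t$ gives
$$\sum_\lambda\|\mathcal P_t\psi_{\lambda,t}\|_2^2\le55d.$$
With (17), we obtain $55d\ge4\cdot10^{-4}sJ$, which is the first claim.

For ordinary finite-tail cost MPC, $\|\mathcal P_t\psi_{\lambda,t}\|_2^2\le4N/T$. Apply (17) to the largest $T$, which exceeds $\frac1{4(1-\rho)}$. $\square$

**Remark 10** (Nonlinear systems). Linearity cannot simply be dropped. For an integer $T\ge2$ and $h=1/T$, consider
$$x_1^+=u,\qquad x_2^+=(1-h)x_2+12h(1+ux_1)x_3,\qquad x_3^+=(1-h)x_3,$$
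with $Q=I$ and all variables constrained to $[-1,1]$. Under $\kappa=0$ the closed loop is linear, with $S=26$ and $\tau=O(T)$ by the calculation in Section 4. The state $(1,0,1)$ is viable, since $u=-x_1$ keeps $x_2=0$.

Now start from $(\frac12,0,\frac12)$ and use an input in $\mathcal V_t$ with values in $[-1,1]$. The product $ux_1$ is negative at no more than $d$ times. Hence
$$x_2(T)\ge6h(1-h)^{T-1}(T-d)\ge\tfrac6e(1-d/T).$$
The constraint on $x_2$ is violated unless $d>T/2$.

**Remark 11** (Comparison with earlier guarantees). The performance bound of Köhler and Allgöwer (2021) certifies a relative loss $\delta$ only if $N\ge(\gamma-1)\ln(\gamma/\delta)$, where $\gamma=C/(1-\rho)\ge\tau/2$. Their horizon also grows with the desired sublevel set of initial states. Their theorem covers nonlinear systems under a local assumption, which ours does not.

For linear systems with fixed $S$ and $\delta$, Corollary 7 needs only $O(\log(2+\gamma))$ variables per input. One choice of parameters covers the whole viability kernel scaled by $1/(1+\delta)$. Theorem 9 shows that no sharper analysis of the ordinary formulation can close this exponential gap.

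The bound (13) compares with a scaled initial state. This is an additive error of order $\delta$ away from the boundary of the kernel: for $\delta\le\eta$, convexity of $V_\infty$ gives
$$V_\infty((1+\delta)x)\le V_\infty(x)+\tfrac\delta\eta V_\infty((1+\eta)x).$$

## 4. Example

We evaluate the constants analytically for a linearization of the four tank system considered by Köhler and Allgöwer (2021). Let $x_i$ be the deviation of the outflow of tank $i$. Let $h_i\in(0,1]$ be the sampling time divided by the time constant of that tank. The Euler discretization is
$$\begin{aligned}x_1^+&=(1-h_1)x_1+h_1(x_3+b_1u_1),&x_3^+&=(1-h_3)x_3+h_3(1-b_2)u_2,\\x_2^+&=(1-h_2)x_2+h_2(x_4+b_2u_2),&x_4^+&=(1-h_4)x_4+h_4(1-b_1)u_1.\end{aligned}$$
We choose $Q=I$, any $R\succ0$, $K=0$, the state constraints $|x_i|\le1$ and symmetric input bounds.

The diagonal entries of $H$ are the filters $(z-1)/(z-1+h_i)$, of $\ell^1$ norm $2$. Each of the two off-diagonal entries is such a filter in series with a filter $h_j/(z-1+h_j)$, of $\ell^1$ norm $1$. Hence $S=4$, for all tank sizes and all sampling times in the stated range.

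Put $h=\min_ih_i$. The diagonal entries of $A^k$ are at most $(1-h/2)^k$. By a geometric sum, the off-diagonal entries are at most $2(1-h/2)^k$. So Assumption 1 holds with $C=9$ and $\tau=6/h$.

Corollary 7 gives $d=O\big(\delta^{-1}\log(2/\delta)\log(2/h)\big)$, while the horizon has order $1/(\delta h)$. The constants are conservative. For $\delta=0.1$ the corollary prescribes $p=16000$ and $r=10$, so the bound of Proposition 3 falls below $N$ only when $h$ is about $10^{-4}$ or smaller. The result is thus a scaling law and does not give a practical tuning rule. Stability and recursive feasibility hold for all smaller $p$ and $r$ by Theorem 6(a).

## 5. Conclusion

For linear systems with convex constraints, a well-damped finite tail gives a nearly maximal region of attraction and near-optimal cost, in the sense of (13), with logarithmically many decision variables. At a small fixed accuracy, and within the class of schemes in Theorem 9, the worst-case number per input is of order $S\log(\tau/S)$ up to a factor $\log S$. The sharp dependence on $\delta$ remains open, as do time-invariant grids and the question of which nonlinear systems admit a similar reduction.
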